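# Renegotiation-Proof Equilibria in Quantitative Concurrent Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a quantitative concurrent game, each player tries to reach a target at minimal cost. The Pareto-optimal Nash equilibria of such a game may rest on threats that all players would agree to drop when the time comes to carry them out. We study pure equilibria in which the threats are themselves Pareto-optimal, recursively, and we ask whether one exists. If the available agreements may depend on the entire history, the problem is undecidable, already for three players with a single target and non-negative costs. If they depend only on the current state and on who has reached a target, it is NEXP-complete. In the latter setting, with binary costs, it is $\Sigma_2^p$-complete for two players and $\Sigma_3^p$-complete for every fixed number of players from three on. On acyclic games these three classes become PSPACE, $\Delta_2^p$ and $\Delta_3^p$.

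## 1 Introduction

A controller for several self-interested agents is useful only if the agents are willing to follow it. When their interaction is a concurrent game on a graph with costs, the usual way to ensure this is to synthesize a Nash equilibrium (NE). Among the equilibria one prefers the Pareto-optimal ones, since agents who can coordinate will not settle for a plan that they can jointly improve.

Almagor, Alur and Bansal [1] study the Pareto-optimal NE of these games. Deciding whether an NE exists is NP-complete [1, 13], and it takes polynomial time for a fixed number of players with unary costs [1]. The equilibria behind these results follow an agreed outcome and punish a deviator as severely as possible, whatever this costs the punishers.

There is a tension here. The players are assumed to discard dominated equilibria before the game starts, but to accept dominated behavior after a deviation. In Example 2 of [1], exponentially many Pareto-optimal NE are sustained by a threat that costs both players $2^n$, at a state where they could both finish for free. What happens if the players select Pareto-optimal equilibria after *every* history?

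Economists call the resulting equilibria *renegotiation-proof*. On graphs with cycles the notion has two versions: the set of available agreements is either stationary or may depend on the history. This paper studies the complexity of both.

For the stationary version, existence is NEXP-complete. With a fixed number $k\ge2$ of players it is NP-complete for unary costs. For binary costs it is $\Sigma_2^p$-complete if $k=2$ and $\Sigma_3^p$-complete if $k\ge 3$. We also classify the acyclic case, where the versions coincide (Table 1). For the history-dependent version we show that existence is undecidable for three players. We leave this version open for two players.

One mechanism underlies the lower bounds. Making a cheap plan available can remove a threat by dominating it, and this disables other plans. Renegotiation therefore lets a game express negation.

## 2 Quantitative concurrent games and renegotiation

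**Model description.** We use the model of [1]. A game has players $\Omega=\{1,\dots,k\}$, a finite set $V$ of states, and an initial state $v_0$. Each player $\alpha$ has a target $F_\alpha\subseteq V$ and, at each state, a finite nonempty set of actions. A state and an action profile determine a *transition* $\tau$, which has a successor state and a cost vector in $\mathbb N^k$. An *$\alpha$-deviation* from $\tau$ is a transition from the same state whose profile differs exactly in the action of $\alpha$.

A *history* $h$ is a finite path of transitions from $v_0$. Player $\alpha$ has *finished* if $h$ visits $F_\alpha$. The *position* of $h$ consists of its last state and its set of finished players. A *continuation* of $h$ is an infinite path $\rho$ from its last state.

The remaining cost $\mathsf{cost}^h_\alpha(\rho)$ is $0$ if $\alpha$ has finished in $h$. Otherwise it is the sum of the costs of $\alpha$ until $\rho$ reaches $F_\alpha$, and it is $\infty$ if this never happens. Write $\mathsf{cost}^h(\tau)$ for the cost of $\tau$ with the entries of finished players set to $0$. Then
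$$\mathsf{cost}^h(\tau\rho)=\mathsf{cost}^h(\tau)+\mathsf{cost}^{h\tau}(\rho).$$

Strategies are pure and map histories to actions. A profile is *subgame perfect* if after no history can a player lower her remaining cost by changing her strategy.

We order vectors componentwise. For $X\subseteq(\mathbb N\cup\{\infty\})^k$, let $\operatorname{Min}X$ be the set of minimal vectors of $X$. This set is finite by Dickson's lemma, and every vector of $X$ lies above one of its members. For a finite nonempty $X$, the *nadir* is given by $\operatorname{nad}_\alpha X=\max\{c_\alpha:c\in X\}$.

**Renegotiation-proof equilibrium.** Let $N$ assign to each history a set of continuations, thought of as the agreements available there. A continuation $\tau\rho$ of $h$ is *enforceable* if $\rho\in N(h\tau)$ and, for every $\alpha$ and every $\alpha$-deviation $\tau'$ from $\tau$, some $\rho'\in N(h\tau')$ satisfies $\mathsf{cost}^h_\alpha(\tau\rho)\le\mathsf{cost}^h_\alpha(\tau'\rho')$.

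**Definition 1.** The map $N$ is a *standard* if, for every history $h$, the set $N(h)$ is nonempty and consists exactly of the enforceable continuations of $h$ whose cost vector is minimal among the enforceable ones. It is *stationary* if $N(h)$ depends only on the position of $h$. A *renegotiation-proof equilibrium* (RPE) is a subgame-perfect profile for which there is a standard $N$ such that the outcome after every history $h$ lies in $N(h)$. The RPE is *stationary* if $N$ can be chosen stationary.

The strategies of a stationary RPE may use memory. We write $E(h)$ for the set of cost vectors of $N(h)$. It is a finite antichain, and the worst threat against $\alpha$ at $h$ costs her $\operatorname{nad}_\alpha E(h)$.

A state is *absorbing* if its only transition is a self-loop. A game is *acyclic* if these self-loops are its only cycles. By backward induction, an acyclic game has at most one standard, and this standard is stationary.

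**Examples.**

1. [Many NE but no RPE] In Example 2 of [1], the last decision state has the equilibrium costs $(0,0)$ and $(2^n,2^n)$. A standard keeps only $(0,0)$. The preceding state is then a plain XOR game, in which nothing is enforceable. So the game has no RPE.

2. [Several standards] The *coin* has two states $z,z'$ and a common absorbing target. At $z$, Player 1 either exits to the target at cost $(1,0)$ or passes to $z'$ for free. At $z'$, Player 2 either exits at cost $(0,1)$ or passes to $z$ for free.

   Passing forever is never enforceable, so $E(h)\subseteq\{(1,0),(0,1)\}$ at both states. The continuations that exit at $z$ form a stationary standard, since Player 1 is indifferent and Player 2 strictly prefers to pass. This gives $E(h)=\{(1,0)\}$. Symmetrically, another stationary standard gives $E(h)=\{(0,1)\}$.

**Problem formulation.** We consider two problems, each in a stationary and a history-dependent version.

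- **P1.** *Existence:* does a given game have an RPE?
- **P2.** *Threshold:* given also $c\in(\mathbb N\cup\{\infty\})^k$, does it have an RPE of cost at most $c$?

P1 is a special case of P2. We prove upper bounds for P2 and lower bounds for P1.

**Representation of games.** Transitions are listed explicitly, with costs in unary or in binary. In our reductions at most two players have a choice at any state, so the lists stay short even with many players. A game has a *single target* if all the sets $F_\alpha$ coincide.

## 3 Characterization of RPE

We first reduce equilibria to standards, and then reduce standards to one number per player and history.

**Lemma 2.** *Let $N$ be a standard. Every continuation that $N$ assigns to the empty history is the outcome of an RPE with standard $N$.*

**Proof.** We give each history $h$ a plan in $N(h)$, starting with the given continuation. Suppose the plan at $h$ is $\tau\rho$. The plan at $h\tau$ is then $\rho$. After an $\alpha$-deviation $\tau'$ it is a member of $N(h\tau')$ that is worst for $\alpha$. After any other transition it is arbitrary. The players always take the first transition of the current plan.

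By enforceability, no player gains by deviating once and then conforming. A profitable deviation has finite cost, so the deviator finishes after finitely many steps, and we may assume that she conforms afterwards. Undo her finitely many deviations from the last to the first. No step increases her cost, so the deviation was not profitable. ∎

A *threat function* $\pi$ assigns a vector in $(\mathbb N\cup\{\infty\})^k$ to every history. Consider a continuation $\tau_0\tau_1\cdots$ of $h$, and put $h_i=h\tau_0\cdots\tau_{i-1}$. The continuation is *$\pi$-safe* if
$$\mathsf{cost}^{h_i}_\alpha(\tau_i\tau_{i+1}\cdots)\le \mathsf{cost}^{h_i}_\alpha(\tau')+\pi_\alpha(h_i\tau') \tag{1}$$
for all $i$, all $\alpha$, and all $\alpha$-deviations $\tau'$ from $\tau_i$.

Let $\mathsf{PO}_\pi(h)$ be the set of minimal cost vectors of $\pi$-safe continuations of $h$. We call $\pi$ *consistent* if, for every $h$,
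$$\mathsf{PO}_\pi(h)\ne\emptyset\qquad\text{and}\qquad\pi(h)=\operatorname{nad}\mathsf{PO}_\pi(h).$$

**Theorem 3.** *If $N$ is a standard, then $\pi=\operatorname{nad}E$ is consistent and $E=\mathsf{PO}_\pi$. Conversely, if $\pi$ is consistent, then the $\pi$-safe continuations of minimal cost form a standard. Both constructions preserve stationarity.*

**Proof.** Let $N$ be a standard and $\pi=\operatorname{nad}E$. Unrolling the definition shows that every member of $N(h)$ is $\pi$-safe. As $E(h)$ is an antichain, it remains to show that the cost of every safe continuation $\tau_0\tau_1\cdots$ lies above some vector of $E(h)$.

Choose $j$ such that nobody finishes after $h_j$. We show, for $i=j,\dots,0$, that some member of $N(h_i)$ costs at most as much as $\tau_i\tau_{i+1}\cdots$. For $i=j$ any member will do, because the suffix costs $\infty$ to every unfinished player. If $\rho$ works for $i+1$, then $\tau_i\rho$ is enforceable by (1). Some member of $N(h_i)$ costs at most as much as $\tau_i\rho$, and this member works for $i$.

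Conversely, let $\pi$ be consistent, and let $N(h)$ be the set of safe continuations of minimal cost. If $\tau\rho\in N(h)$, then $\rho\in N(h\tau)$. Otherwise some safe $\rho'$ would dominate $\rho$, and $\tau\rho'$ would be safe and would dominate $\tau\rho$.

By consistency, the enforceable continuations are exactly the safe $\tau\rho$ with $\rho\in N(h\tau)$. They include $N(h)$ and are all safe, so those of minimal cost are exactly $N(h)$.

Finally, if $N$ or $\pi$ depends only on the position, then so does the object constructed from it. ∎

Put $\ell=(k+1)|V|$. A *short lasso* is a continuation $\mu\eta^\omega$ with $|\mu\eta|\le\ell$.

**Lemma 4.** *If $\pi$ is stationary, then every vector of $\mathsf{PO}_\pi(h)$ is the cost of a $\pi$-safe short lasso.*

**Proof.** Take a safe continuation with the given cost. Whenever a position repeats before the set of finished players takes its final value, delete the cycle between the two occurrences. From that point on, follow the continuation until a position repeats, and repeat that cycle forever.

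On the retained transitions, the left side of (1) does not increase, and the right side is unchanged by stationarity. The result is therefore safe, and by minimality its cost is unchanged. The set of finished players only grows, so a path meets at most $\ell$ distinct positions. ∎

## 4 Computing RPE

By Theorem 3, it suffices to find a consistent threat function. The complexity is governed by the number of positions and by the difficulty of computing a nadir.

**Theorem 5.** *The threshold problem has the following upper bounds, for acyclic games and for stationary RPE in arbitrary games, respectively:*

1. *P and NP, for a fixed number of players and unary costs;*
2. *$\Delta_2^p$ and $\Sigma_2^p$, for two players;*
3. *$\Delta_3^p$ and $\Sigma_3^p$, for a fixed number of players, and also for single-target games;*
4. *PSPACE and NEXP, in general.*

**Proof.** Let $W$ be the largest transition cost. By Lemma 4, a consistent stationary $\pi$ is a table indexed by the reachable positions, with entries in $\{0,\dots,\ell W,\infty\}$. To *evaluate* a position $p$ means to decide whether $\mathsf{PO}_\pi(p)\neq\emptyset$ and, if so, to compute its nadir.

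In an arbitrary game we guess $\pi$ and verify consistency by evaluating every reachable position. In an acyclic game, $\mathsf{PO}_\pi(p)$ depends only on the values of $\pi$ at later states, so we compute $\pi$ backwards without guessing. In both cases we finally look for a safe short lasso that meets the threshold. In items 1–3 there are polynomially many positions, so it suffices to describe the evaluation.

*Item 1.* Let $\top_p$ be $0$ for finished players and $\infty$ for the others. Put $D_0(p)=\{\top_p\}$ if some safe continuation from $p$ lets nobody else finish, and $D_0(p)=\emptyset$ otherwise. Along such a continuation the left side of (1) is constant, so this is a search for a reachable cycle in a subgraph.

Obtain $D_{i+1}(p)$ from $D_i(p)$ by adding each vector $\mathsf{cost}^p(\tau)+c$, with $c\in D_i(p\tau)$, that satisfies (1) at $\tau$. The set $D_\ell(p)$ has at most $(\ell W+2)^k$ elements. They are all costs of safe continuations, and they include the costs of all safe short lassos. Hence $\operatorname{Min}D_\ell(p)=\mathsf{PO}_\pi(p)$.

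*Item 2.* By Lemma 4, asking for a safe continuation of cost at most $c$ is an NP query. In a two-dimensional antichain, the vector with the largest first entry is the one with the smallest second entry. So we obtain $\operatorname{nad}_1$ by minimizing first $c_2$ and then $c_1$, using binary search. The case of $\operatorname{nad}_2$ is symmetric.

*Item 3.* We have $\operatorname{nad}_\alpha\mathsf{PO}_\pi(p)\ge x$ iff some safe short lasso costs $\alpha$ at least $x$ and is dominated by no safe short lasso. This is a $\Sigma_2^p$ query, and binary search applies again.

*Item 4.* The table has exponential size, and a position can be evaluated by enumerating pairs of short lassos. This gives NEXP. In an acyclic game we do not store the table, but recompute an entry recursively whenever it is needed. The recursion has depth at most $|V|$, and each level uses polynomial space. ∎

## 5 Hardness Results

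We now show that all bounds of Theorem 5 above P are tight. Table 1 also includes the result of Section 6.

| Players and costs | Acyclic | Stationary | History-dependent |
|---|---|---|---|
| Fixed $k\ge2$, unary | in P | NP-complete | undecidable for $k\ge3$ |
| $k=2$, binary | $\Delta_2^p$-complete | $\Sigma_2^p$-complete | open |
| Fixed $k\ge3$, binary | $\Delta_3^p$-complete | $\Sigma_3^p$-complete | undecidable |
| Any $k$, single target, binary | $\Delta_3^p$-complete | $\Sigma_3^p$-complete | undecidable |
| Any $k$, unary or binary | PSPACE-complete | NEXP-complete | undecidable |

*Table 1: Complexity of the existence and threshold problems for RPE.*

### 5.1 Gadgets

Our games have two absorbing states: $t$ belongs to every target, and $\bot$ belongs to none. Except in Section 5.3, every target is $\{t\}$. Cost vectors are padded with zeros, and players who are not mentioned at a state have a single action there. A number $H\ge2$ is chosen at the end of each construction, and $\mathbf H=(H,\dots,H)$.

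Besides the coin, we use three kinds of states.

- **Choice** $(c^1+w_1)\mid\cdots\mid(c^m+w_m)$. Players 1 and 2 each name an index. If both name $i$, the game moves to $w_i$ at cost $c^i$. Otherwise it moves to $\bot$. We omit $c^i$ when it is zero, and we write $[c]$ for the choice whose only option is $c+t$.

- **Test** $\mathsf{test}_\alpha^\beta(w,u)$, where $\beta\ne\alpha$. Player $\alpha$ accepts or objects, while $\beta$ stays or quits. If $\beta$ quits, the game moves to $t$ at cost $\mathbf H$. Otherwise acceptance leads to $w$ for free, and objection leads to $u$ at cost $H+1$ for $\beta$ and $0$ for the others. By default $\beta=2$ if $\alpha=1$, and $\beta=1$ otherwise.

- **Root** $\mathsf{root}_m(u)$. Player 1 picks a row and Player 2 picks a column. The successor and the cost are given by
$$\begin{pmatrix} t,\ (m,0)& t,\ (0,1)\\ u,\ (0,2)& t,\ (1,1)\end{pmatrix}.$$

Consider a history $h$ that ends in one of these states $v$. We write $E(v)$ for $E(h)$. We write $E(w)$ for $E(h\tau)$, where $\tau$ is the transition of the gadget that leads to $w$.

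**Lemma 6.** *Suppose that standards are given for the subgames that follow the transitions out of $v$. If $v$ is a choice or a test, they extend uniquely to $v$, with respectively*
$$E(v)=\operatorname{Min}\bigcup_i\big(c^i+E(w_i)\big), \tag{2}$$
$$E(v)=\operatorname{Min}\big(\{c\in E(w): c_\alpha\le\operatorname{nad}_\alpha E(u),\ c_\beta\le H\}\cup\{\mathbf H\}\big). \tag{3}$$
*If $v=\mathsf{root}_m(u)$, they extend to $v$ iff $\operatorname{nad}_1E(u)\ge m$.*

**Proof.** An extension exists iff some continuation is enforceable, and it is then unique.

At a choice, deviating from an agreement costs $\infty$, so every agreement is enforceable. A disagreement has the largest possible cost vector, so it does not affect the minimum.

At a test, (object, stay) is never enforceable, since $\beta$ prefers to quit. The profile (object, quit) is always enforceable, and both quitting profiles cost $\mathbf H$. The two inequalities in (3) are the conditions for enforcing (accept, stay).

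At the root, Player 2 gains by leaving the lower left cell. Player 1 gains by leaving the lower right cell, and Player 2 gains by leaving the upper right cell. The upper left cell is enforceable iff $m\le\operatorname{nad}_1E(u)$. ∎

A *network* is a finite sequence of coins, choices and tests, each of which refers only to $t$ or to earlier members. We define *weights* as follows:

- $|t|=0$, and $|z|=1$ for a coin;
- $|\mathsf{test}(w,u)|=|w|$;
- $|v|=\max_i(\|c^i\|_\infty+|w_i|)$ for a choice.

We take $H$ larger than all weights. By induction using (2) and (3), at every history ending in a state $v$ of the network exactly one of the following holds:

- all entries of all vectors of $E(v)$ are at most $|v|$, and we say that $v$ *succeeds*;
- all vectors of $E(v)$ are at least $\mathbf H$, and we say that $v$ *fails*.

Indeed, a vector of the first kind dominates every vector of the second kind. The induction uses nothing about the second argument of a test, so that argument may also lie outside the network.

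We will often use the following consequence of (3).

> $(*)$ Suppose that $w$ succeeds and $c_1>|u|$ for all $c\in E(w)$. If $u$ fails, then $\mathsf{test}_1(w,u)$ has the cost set $E(w)$. If $u$ succeeds, then the test fails.

We read success as truth. The state $t$ is true, and $u\mid u'$ is a disjunction. By $(*)$, the state
$$\mathsf{not}(u)=\mathsf{test}_1\big([(|u|+1,0)],u\big)$$
is a negation. A *free bit* is a state $\mathsf{test}_1([(1,0)],z)$, where $z$ belongs to a fresh coin. By Example 2, each truth value of a free bit is realized by a stationary standard. Finally, put $\mathsf{root}(u)=\mathsf{root}_{|u|+1}(u)$. A standard extends to this state iff $u$ fails.

### 5.2 A Fixed Number of Players

Networks thus evaluate Boolean circuits. With binary costs they also evaluate oracle gates.

**Lemma 7.** *Let states $u_1,\dots,u_n$ of a network have truth values $y=(y_1,\dots,y_n)$, and let $\varphi$ be a Boolean circuit. In polynomial time, without knowing $y$, we can extend the network by a state whose truth value is*

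1. *$\exists z\,\varphi(y,z)$, using two players;*
2. *$\exists x\,\forall z\,\neg\varphi(y,x,z)$, using three players.*

*The largest weight grows additively by at most $2^{\mathrm{poly}(|\varphi|)}$.*

**Proof.** Intuitively, two players split a fixed total between them, which encodes a subset sum. A third player detects whether one set of subset sums is contained in another.

Write $\varphi$ with NAND gates. A gate $g$ with inputs $p,q$ has the correct value iff $p+q+2g+e=3$ for some bit $e$. Add an equation saying that the output is $1$. Every left side is at most $5$, so we may combine the equations as digits in base $6$.

Include the gate values and the bits $e$ in $z$. We obtain natural coefficients such that $\exists z\,\varphi$ holds iff
$$a\cdot y+b\cdot x+d\cdot z=T$$
for some Boolean $z$. In item 1 there is no $x$. Let $D=\sum_j d_j$, and let $M\ge T$ be the sum of all coefficients. Let $L$ be the least integer greater than $D$ and all the weights $|\mathsf{not}(u_j)|$.

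We extend a state $w$ in two ways. A *free step* with coefficient $r$ produces
$$\big((r,0)+w\big)\mid\big((0,r)+w\big).$$
The *forced step* for $y_j$ produces
$$\big((a_j,0)+\mathsf{test}_1(w,\mathsf{not}(u_j))\big)\mid\big((0,a_j)+\mathsf{test}_1(w,u_j)\big).$$
Suppose that $w$ succeeds and all its first entries are at least $L$. By $(*)$, the forced step adds $(a_j,0)$ if $y_j=1$ and adds $(0,a_j)$ if $y_j=0$. Within each chain of steps below, the vectors at a given state have equal coordinate sums, so none dominates another.

For item 1, start from $[(L,0)]$. Apply all forced steps, and then free steps for the coefficients $d_j$. The resulting state $w$ has
$$E(w)=\{(L+s,M-s): s=a\cdot y+d\cdot z\text{ for some }z\}.$$
The state $\mathsf{test}_2\big(\mathsf{test}_1(w,[(L+T,0)]),[(0,M-T)]\big)$ keeps the vectors with $s\le T$ and $s\ge T$. It therefore succeeds iff $s=T$ is attainable.

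For item 2, start from $[(L,D,1)]$. Apply all forced steps, and then free steps for the $b_j$, obtaining $w$. Separately, start from $[(L+T-D,M-T,0)]$ and apply free steps for the $d_j$, obtaining $w'$. Then
$$E(w)=\{(L+s,M-s,1): s=a\cdot y+b\cdot x\text{ for some }x\},$$
$$E(w')=\{(L+s,M-s,0): s=T-d\cdot z\text{ for some }z\}.$$
A vector of $E(w)$ is dominated in the union iff its value of $s$ occurs in $E(w')$. So $\operatorname{nad}_3E(w\mid w')$ is $1$ if $\exists x\,\forall z\,\neg\varphi$ holds, and is $0$ otherwise. The required state is $\mathsf{test}_3([(0,0,1)],\,w\mid w')$.

All new weights are at most $L+3M$. ∎

**Theorem 8.** *For single-target games, the existence of a stationary RPE is*

1. *NP-hard for two players and unary costs;*
2. *$\Sigma_2^p$-hard for two players and binary costs;*
3. *$\Sigma_3^p$-hard for three players and binary costs.*

*On acyclic games, the last two problems are $\Delta_2^p$-hard and $\Delta_3^p$-hard, respectively.*

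**Proof.** Recall that $\Sigma_{i+1}^p=\mathrm{NP}^{\Sigma_i^p}$ and $\Delta_{i+1}^p=\mathrm P^{\Sigma_i^p}$. Apply the usual translation of oracle machines into circuits. It shows that satisfiability is $\Sigma_2^p$-hard for circuits with gates of the first kind in Lemma 7, and $\Sigma_3^p$-hard with gates of the second kind. Evaluating such circuits on a given input is $\Delta_2^p$-hard and $\Delta_3^p$-hard, respectively. Without oracle gates, satisfiability is NP-hard.

Given a circuit, build its network with a free bit for each input. Let $u$ be the output state, and start the game at $\mathsf{root}(\mathsf{not}(u))$. All costs have polynomially many bits. Without oracle gates their values are polynomially bounded.

If the circuit is satisfiable, choose stationary standards for the coins according to a satisfying assignment, and extend them by Lemma 6. Then $u$ succeeds, so the standard extends to the root.

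Conversely, every state of the network has only one position. A stationary standard therefore gives each free bit a single truth value. Since the root has an enforceable continuation, these values satisfy the circuit.

For circuit evaluation, replace the free bits by $t$ and $\mathsf{not}(t)$. The game is then acyclic. ∎

Adding players with a single action extends these bounds to larger $k$.

### 5.3 An Unbounded Number of Players

**Theorem 9.** *When the number of players is part of the input and targets may differ, the existence of a stationary RPE is NEXP-hard. On acyclic games it is PSPACE-hard. Both statements hold for unary costs.*

**Proof.** The idea is to store an assignment in the set of finished players. A stationary standard then chooses a coin value for each assignment, which amounts to guessing a Boolean function.

Besides Players 1 and 2, introduce a player $r_i$ for each variable $x_i$. We read $x_i=1$ when $r_i$ has finished. The new players pay nothing in the gadgets above, so now $\mathbf H=(H,H,0,\dots,0)$. We add two kinds of states.

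- The state $\mathsf{mark}_i(w)$ belongs to $F_{r_i}$ and has a single free transition to $w$. Its weight is $|w|$.
- At $\mathsf{read}_i$, Player $r_i$ chooses between two transitions to $t$. The first costs $1$ to $r_i$ and nothing to the others. The second costs $\mathbf H$. Its weight is $0$.

If $r_i$ has finished, both transitions of $\mathsf{read}_i$ are enforceable and the first dominates, so $E=\{0\}$. Otherwise only the second is enforceable, so $E=\{\mathbf H\}$. The new players thus have entry $0$ in every vector at every state of the network, and the analysis of success and failure is unchanged. The state $\mathsf{read}_i$ has truth value $x_i$.

For PSPACE, take a closed prenex quantified Boolean formula. Build its matrix from the states $\mathsf{read}_i$. If $w$ represents $\psi$, represent $\exists x_i\,\psi$ by $\mathsf{mark}_i(w)\mid w$. Represent $\forall$ using two negations.

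Consider a history ending in the state of a subformula, in which the players of its bound variables have not finished. By induction, the state succeeds iff the subformula holds under the stored assignment. Let $u$ represent the whole formula. The acyclic game that starts at $\mathsf{root}(\mathsf{not}(u))$ has a standard iff the formula is true.

For NEXP, we reduce from the following NEXP-complete problem, known as DQBF [15]. Given a propositional formula $\varphi$ and sets $D_1,\dots,D_m\subseteq\{1,\dots,n\}$, decide whether there are Boolean functions $f_j$ such that
$$\forall x_1\cdots\forall x_n\ \ \varphi\big(x,f_1(x|_{D_1}),\dots,f_m(x|_{D_m})\big).$$

We use the same construction. To represent $f_j$, we use a chain that marks every $r_i$ with $i\notin D_j$ and then enters a free bit. The positions of this bit correspond bijectively to the assignments $x|_{D_j}$.

A stationary standard therefore defines functions $f_j$, and they satisfy the formula because the root has an enforceable continuation. Conversely, given such functions, choose the standard of each coin at each of its positions accordingly, and extend it to the rest of the game. ∎

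## 6 History-Dependent Standards

Without stationarity, Lemma 4 fails. A loop may be traversed any number of times before its exit becomes enforceable, so threats can be arbitrarily large. We use them to store the configurations of a counter machine.

The difficulty is that enforceability gives only a lower bound on a threat. To determine a threat exactly, we offer two plans with consecutive costs, and we require that the first is enforceable and the second is not. For positive integers $x,y$, let
$$P(x,y)=\{(2x,2y,1),\ (2x+1,2y+1,0)\}.$$
The third entry makes the two vectors incomparable. Call a vector *low* if its third entry is at most $1$. Call a relation *linear* if it is a nonempty finite union of sets $\{(a+ip,\,b+iq):i\in\mathbb N\}$ with positive integers $a,b,p,q$.

**Lemma 10.** *For every linear relation $R$ we can construct a three-player subgame $\mathsf{gen}(R)$ with the following properties, for every sufficiently large $H$.*

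1. *In every standard, the low vectors of $E(\mathsf{gen}(R))$ form a union of pairs $P(x,y)$ with $(x,y)\in R$.*
2. *For every $(x,y)\in R$, there is a standard in which these low vectors are exactly $P(x,y)$.*

**Proof.** Let $(a_j,b_j,p_j,q_j)$ describe the $j$-th part of $R$. Let $w_j$ be a choice with two options leading to $t$, whose costs are the vectors of $P(a_j,b_j)$. Let $o_j=\mathsf{test}_1(w_j,u_j)$, where $u_j$ is a free bit. Let $H$ exceed the weights of these states. By $(*)$, $E(o_j)$ is either $P(a_j,b_j)$ or $\{\mathbf H\}$, and both cases can be realized. Define the choices
$$g_j=o_j\mid\big((2p_j,2q_j,0)+g_j\big),\qquad \mathsf{gen}(R)=g_1\mid\cdots\mid g_m.$$

For item 1, fix a standard. Let $U$ contain $(a_j+ip_j,b_j+iq_j)$ whenever $o_j$ succeeds after the history that enters $g_j$, loops $i$ times, and exits.

A continuation of low cost in the standard must exit through a successful $o_j$. Its cost therefore belongs to $X=\bigcup_{(x,y)\in U}P(x,y)$. Conversely, repeated use of (2) shows that every vector of $X$ lies above a vector of $E(\mathsf{gen}(R))$, which is then low. Hence the low vectors are $\operatorname{Min}X$.

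If a vector of $P(x',y')$ lies below a vector of $P(x,y)$, then $(x',y')\le(x,y)$. If $(x',y')$ dominates $(x,y)$, then both vectors of $P(x,y)$ are dominated. So $\operatorname{Min}X$ is the union of the pairs $P(x,y)$ with $(x,y)\in\operatorname{Min}U$.

For item 2, suppose first that $o_j$ fails at every exit from $g_j$. Then exiting at once defines a standard at $g_j$, because looping first has the dominated cost $\mathbf H+(2p_j,2q_j,0)$.

Now let $(x,y)=(a_j+ip_j,b_j+iq_j)$. Use the standard just described in all other branches, and in branch $j$ after $i+1$ loops. Let $o_j$ succeed after exactly $i$ loops and fail after fewer. Extend backwards through the finitely many remaining histories by Lemma 6. Then $U=\{(x,y)\}$. ∎

**Theorem 11.** *The existence of an RPE with a history-dependent standard is undecidable, even for single-target games with three players.*

**Proof.** We reduce from non-halting of deterministic two-counter machines started with empty counters [14].

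*The machine.* Let the control states be $0,\dots,Q-1$. Encode the configuration with control state $q$ and counters $i,j$ as $Q\cdot2^i3^j+q$.

An instruction maps $Qm+q$ to $Q\lambda m+q'$. Here $q'$ and $\lambda\in\{1,2,3,\frac12,\frac13\}$ depend only on $q$ and $m\bmod6$, and $\lambda m$ is an integer. Writing $m=r+6i$ with $1\le r\le6$ shows that the graph $R$ of this partial map is linear (we may assume that there is at least one instruction). Let $n_0$ encode the initial configuration. The machine runs forever iff there is an infinite sequence $n_0,n_1,\dots$ with $(n_i,n_{i+1})\in R$ for all $i$.

*The game.* Let $I$ be the identity relation on the positive integers, which is linear. Define
$$s=[(0,0,2)]\mid\mathsf{test}^3_2(\mathsf{gen}(R),s'),\qquad s'=[(0,0,2)]\mid\mathsf{test}^3_1(\mathsf{gen}(I),s).$$
The vector $(0,0,2)$ lies below every vector that is not low, and it is incomparable with the vectors of every pair. So (2) and (3) give
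$$E(s)=\{(0,0,2)\}\cup\{c\in E(\mathsf{gen}(R)): c\text{ is low},\ c_2\le\operatorname{nad}_2E(s')\}, \tag{4}$$
$$E(s')=\{(0,0,2)\}\cup\{c\in E(\mathsf{gen}(I)): c\text{ is low},\ c_1\le\operatorname{nad}_1E(s)\}. \tag{5}$$
The nadirs on the right refer to the next visit to $s'$ or $s$, which follows an objection.

To fix the initial configuration, put
$$e=\mathsf{test}_1\big([(2n_0,1)]\mid[(2n_0+1,0)],\ s\big),\qquad f=\mathsf{test}_1\big([(2n_0+1,0)],\ e\big),$$
and start the game at $\mathsf{root}(f)$. Choose $H>2n_0+1$ and large enough for Lemma 10.

The value $\operatorname{nad}_1E(e)$ is $H$, $2n_0$ or $2n_0+1$, according as $\operatorname{nad}_1E(s)$ is less than, equal to or greater than $2n_0$. Hence $f$ fails exactly in the middle case. It follows that the game has a standard iff the subgame at $s$ has a standard with $\operatorname{nad}_1E(s)=2n_0$.

Let $h_0,h_0',h_1,h_1',\dots$ be the histories that end in the successive visits to $s$ and $s'$.

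*From a standard to a run.* Suppose that $\operatorname{nad}_1E(h_i)=2x>0$. By (4), Lemma 10 and parity, this value is attained by a vector $(2x,2y,1)$ with $(x,y)\in R$.

The generator also offers $(2x+1,2y+1,0)$. This vector is not in $E(h_i)$, since its first entry exceeds the nadir. By (4),
$$2y\le\operatorname{nad}_2E(h_i')<2y+1.$$
So $\operatorname{nad}_2E(h'_i)=2y$. The same argument applied to (5), with the first two coordinates exchanged, gives $\operatorname{nad}_1E(h_{i+1})=2y$. Starting from $x=n_0$, we obtain an infinite run.

*From a run to a standard.* Let $n_0,n_1,\dots$ be an infinite run. By Lemma 10, give the generator after $h_i$ a standard with low vectors $P(n_i,n_{i+1})$. Give the generator after $h_i'$ a standard with low vectors $P(n_{i+1},n_{i+1})$.

The profile (object, stay) is never enforceable. So the enforceable continuations at each of the two tests depend on the next visit to $s$ or $s'$ only through one nadir. Define $N$ at the tests, and then at $s$ and $s'$, using the values
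$$\operatorname{nad}_2E(h_i')=\operatorname{nad}_1E(h_{i+1})=2n_{i+1}.$$
By (4) and (5), the resulting cost sets are
$$E(h_i)=\{(0,0,2),(2n_i,2n_{i+1},1)\},\qquad E(h'_i)=\{(0,0,2),(2n_{i+1},2n_{i+1},1)\}.$$
Their nadirs are the values we used. So $N$ is a standard, and $\operatorname{nad}_1E(h_0)=2n_0$.

By Lemma 2, the game has an RPE iff the machine does not halt. ∎

If the machine runs forever with unbounded counters, the threats in this game are unbounded in every standard. The game then has an RPE but no stationary one. The proof relies on the third player to keep the vectors of a pair incomparable, and we do not know whether the two-player problem is decidable.

## Related Work

The closest work is [1], which supplies the model and the focus on Pareto-optimal NE, together with the earlier study of NE in concurrent priced games [13]. For turn-based reachability games with unit costs, the threshold problem for subgame-perfect equilibria is PSPACE-complete [8]. Equilibria whose outcome is Pareto-optimal are studied in [7, 9]. These papers do not require the threats to be Pareto-optimal. We know of no earlier complexity results on renegotiation-proofness in graph games.

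The solution concept comes from economics [3, 4, 6, 12, 16]. On acyclic games, Definition 1 is the backward recursion used for finitely repeated games [4, 6]. Stationary standards adapt Ray's internally renegotiation-proof sets [16], and dropping stationarity follows Asheim [3]. Much of this literature discards an agreement only if all players strictly gain. We use the Pareto order of [1], and our results concern that order.

Several of our tools are classical. Punishing a deviator with her worst available continuation is due to Abreu [2]. Safe continuations and their shortening to lassos parallel the characterizations in [1, 8, 9]. Computing a two-dimensional nadir by lexicographic optimization is discussed in [11]. Quantified subset sum was used for $\Sigma_2^p$-hardness in [5]. The arithmetic encoding of counter machines goes back to Minsky [14] and Conway [10].
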